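# On Spurious Maxima of Semi-Parametric Likelihoods with Linear Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Summary:** Algorithms for semi-parametric maximum likelihood estimation (MLE) under a shape constraint $A\Lambda\ge b$ on the baseline values are usually shown to reach a Karush-Kuhn-Tucker (KKT) point. In this paper, we determine the constraints under which such a point must be the MLE. We treat the Poisson model for panel count data and the Cox model for interval-censored data, with time-independent covariates. Every KKT point is a global maximizer, for every data set, if and only if the constraint can be written with at most one positive entry in each row of $(A,-b)$. Monotonicity and concavity pass this test, while convexity fails it. For every constraint that fails, we construct a correctly specified model with one covariate in which the MLE is consistent, but block coordinate ascent from an open set of initial values is not. Under convexity, approximating the maximal log-likelihood within a small constant per subject is NP-hard when the covariate dimension and the observation times are part of the input.

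**Key words:** block coordinate ascent, geometric mean, semi-parametric MLE, shape constraint, spurious local maximum

## 1. Introduction

Shape constraints on a baseline function $\Lambda(\cdot)$ express what is known about a process before the data are seen. A cumulative hazard is convex if units wear out, and concave if they become more reliable with age. Reliability theory has several weaker notions of ageing (Barlow and Proschan, 1975). Smoothness is often imposed by writing $\Lambda(\cdot)$ as a nonnegative combination of monotone splines (Wang et al., 2016). At the observation times, each of these requirements becomes a system of linear inequalities.

Wang, Ye and Cao (2021) treated such systems together. Their block coordinate ascent with one-step generalized Rosen update (BCA1SG) maximizes a log-likelihood $\ell(\beta,\Lambda)$ subject to $A\Lambda\ge b$, exploiting the tractability of each block when the other is fixed. Under regularity conditions, they showed that it reaches a KKT point. Statistical theory, however, concerns the global maximizer. This leads to a question about the constraint itself: for which $(A,b)$ are the two always the same?

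The closest positive results concern the objective function. The likelihood of an interval-censored observation from a log-concave density is log-concave in the endpoints (Prékopa, 1973; Burridge, 1981; Pratt, 1981). Ekvall and Bottai (2023) developed this into a general framework with endpoints affine in the parameters. It makes the interval-censored Cox log-likelihood concave in $(\beta,\log\Lambda)$. This covers plain monotonicity and splines for $\log\Lambda$, as used by Zhang, Hua and Huang (2010), but a linear constraint on $\Lambda$ need not be convex in $\log\Lambda$. Without covariates the difficulty does not arise. For example, Chan et al. (2026) fit an increasing failure rate to binomial inspection data by convex programming. On the negative side, Zilberstein et al. (2026) found suboptimal local optima of a population likelihood in a truncated Cox model with unknown baseline. Our models have no truncation, so any spurious maximum is caused by the shape constraint.

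In this paper, we give a necessary and sufficient condition for the two models named in the summary. Each inequality, including its constant term, may have at most one positive coefficient. Sufficiency combines the concavity above with the logarithmic substitution of geometric programming (Boyd et al., 2007). The same sign pattern appears in the work of Cottle and Veinott (1972) on polyhedra with a least element. Our main contribution is the converse, in a statistical form: every other linear constraint admits a correctly specified model with a spurious maximum that persists as the sample size grows. For the convexity constraint we also give examples with continuous observation times and prove NP-hardness. We are not aware of an earlier characterization of this kind.

Section 2 introduces the models and algorithms. Section 3 states the characterization, and Section 4 applies it to ageing classes and splines. Section 5 studies convexity, Section 6 examines the role of the design, and Section 7 concludes. The remaining proofs are given in the Supplementary Materials at the end of the paper.

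## 2. Preliminaries

### 2.1 *Models and definitions*

Let $0=T_0<T_1<\cdots<T_m$ be a grid containing all observation times. Put $\Lambda(0)=0$ and $\Lambda=(\Lambda_1,\ldots,\Lambda_m)^\top$, where $\Lambda_j=\Lambda(T_j)$. Thus $\Lambda$ holds values, not increments. Subject $i=1,\ldots,n$ has a time-independent covariate $Z_i\in\mathbb R^d$, and $\beta$ ranges over $\mathbb R^d$. Products, powers and logarithms of vectors are taken componentwise.

For panel count data, subject $i$ is inspected at times $t_{i1}<\cdots<t_{iK_i}$ and has $N_{ik}$ events in $(t_{i,k-1},t_{ik}]$, where $t_{i0}=0$. The Poisson log-likelihood (Wellner and Zhang, 2007) is

$$
\ell(\beta,\Lambda)=\sum_i\Big(\sum_k N_{ik}\log\big[e^{\beta^\top Z_i}\{\Lambda(t_{ik})-\Lambda(t_{i,k-1})\}\big]-e^{\beta^\top Z_i}\Lambda(t_{iK_i})\Big),\tag{1}
$$

where logarithmic terms with $N_{ik}=0$ are omitted. For failure times censored to intervals $(L_i,R_i]$, with $\Lambda(\infty)=\infty$, the Cox log-likelihood is

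$$
\ell(\beta,\Lambda)=\sum_i\log\big[\exp\{-e^{\beta^\top Z_i}\Lambda(L_i)\}-\exp\{-e^{\beta^\top Z_i}\Lambda(R_i)\}\big].\tag{2}
$$

Unless stated otherwise, each result holds for each of the two models.

DEFINITION 1: A *shape* is a polyhedron $\mathcal P\subset\{0\le\Lambda_1\le\cdots\le\Lambda_m\}$ that contains a vector with positive entries. It need not have full dimension.

DEFINITION 2: A point $(\beta,\Lambda)\in\mathbb R^d\times\mathcal P$ is *stationary* if $\ell$ is finite there, $\nabla_\beta\ell=0$, and $\nabla_\Lambda\ell^\top(\tilde\Lambda-\Lambda)\le0$ for all $\tilde\Lambda\in\mathcal P$.

Because the constraints are linear, the stationary points are exactly the KKT points. The following facts are essentially known.

LEMMA 1: *The function $\ell$ is concave in $\beta$ for fixed $\Lambda$, and in $\Lambda$ for fixed $\beta$. For positive nondecreasing $\Lambda$, it is jointly concave in $(\beta,\log\Lambda)$.*

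### 2.2 *Block ascent methods*

DEFINITION 3: A *block ascent method* produces feasible iterates such that each step changes only $\beta$ or only $\Lambda$, and does not decrease $\ell$.

This includes exact block coordinate ascent and BCA1SG, with any scaling matrix and any rule for dropping constraints.

LEMMA 2: *Let $U$ be relatively open in $\mathbb R^d\times\mathcal P$, with relative boundary $\partial U$. Suppose that $\xi\in U$ and $\ell(\xi)>\ell(\zeta)$ for all $\zeta\in\partial U$. Then every block ascent method started at $\xi$ stays in $U$.*

## 3. Characterization of the Shape Constraints

### 3.1 *The sign criterion*

Consider the following conditions on a shape $\mathcal P$.

(S1) For every $d$ and every data set on the grid, every stationary point maximizes $\ell$ over $\mathbb R^d\times\mathcal P$.

(S2) If $\Lambda,\tilde\Lambda\in\mathcal P$, then $(\Lambda\tilde\Lambda)^{1/2}\in\mathcal P$.

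(S3) $\mathcal P=\{\Lambda:A\Lambda\ge b\}$ for some $A$ and $b$ such that each row of $(A,-b)$ has at most one positive entry.

Condition (S1) is what a user of BCA1SG needs. Condition (S3) can usually be confirmed by inspection, while (S2) can be refuted by a single pair of vectors.

THEOREM 1: *Conditions (S1), (S2) and (S3) are equivalent.*

Linearity of the constraints matters here. A sufficiently small ball around a positive vector is closed under geometric means, although its supporting inequalities have all sign patterns in $A$.

### 3.2 *Spurious maxima in large samples*

A failure of (S1) might conceivably be confined to small or badly fitting data sets. The next theorem shows that this is never so. In a *single-inspection sample*, the pairs $(Z,T)$ are independent and identically distributed, and each subject is inspected once, at time $T$. Given these pairs, the responses are generated independently from the model.

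THEOREM 2: *Suppose that $\mathcal P$ violates (S2). Then there exist positive vectors $\Lambda^\circ,\Lambda^\dagger\in\mathcal P$, a finitely supported law of $(Z,T)$ with $Z$ scalar, a relative neighborhood $U_0$ of $(0,\Lambda^\dagger)$, and $c>0$ with the following properties. For single-inspection samples with true parameter $(1,\Lambda^\circ)$, almost surely:*

*(i) the global maximizers exist for large $n$ and converge to $(1,\Lambda^\circ)$;*

*(ii) for large $n$, there is a local maximizer satisfying*
$$|\beta|<1/2,\qquad \ell(\beta,\Lambda)\le\ell(1,\Lambda^\circ)-cn;\tag{3}$$

*(iii) for large $n$, all iterates of every block ascent method started in $U_0$ satisfy (3).*

The proof chooses a design under which the likelihood has a narrow ridge along the curve $\beta\mapsto(\Lambda^\dagger)^{1-\beta}(\Lambda^\circ)^\beta$. The ridge rises toward the truth, but it leaves $\mathcal P$ at $\beta=0$ and returns only at $\beta=1$.

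## 4. Applications of the Characterization

We first consider monotonicity and six classical ageing classes. Nonnegativity and monotonicity are imposed in every case, and $\Lambda_0=0$.

PROPERTY 1: *On the grid $T_j=j$ with $m\ge3$, condition (S1) holds or fails as shown in Table 1.*

**Table 1.** *Ageing classes and condition (S1)*

| Class | Inequalities | (S1) |
|---|---|---|
| Monotone | $\Lambda_{j+1}\ge\Lambda_j$ | holds |
| Decreasing failure rate (concave) | $2\Lambda_j\ge\Lambda_{j-1}+\Lambda_{j+1}$ | holds |
| Increasing failure rate (convex) | $\Lambda_{j-1}+\Lambda_{j+1}\ge2\Lambda_j$ | fails |
| Decreasing failure rate average | $\Lambda_j/j\ge\Lambda_{j+1}/(j+1)$ | holds |
| Increasing failure rate average (star-shaped) | $\Lambda_{j+1}/(j+1)\ge\Lambda_j/j$ | holds |
| New better than used | $\Lambda_{i+j}\ge\Lambda_i+\Lambda_j$ | holds |
| New worse than used | $\Lambda_i+\Lambda_j\ge\Lambda_{i+j}$ | fails |

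The five positive cases are written in the form (S3). The convex sequences $j$ and $2j-1$, $j\ge1$, have a geometric mean that is not convex, since $1+\sqrt{15}<2\sqrt6$. The subadditive sequences $j$ and $\lceil j/2\rceil$ have a geometric mean that is not subadditive, since $1+\sqrt2<\sqrt6$.

Monotonicity satisfies (S3) on every grid. Hence, in the two data analyses of Wang, Ye and Cao (2021, Section 6), every exact KKT point is a global maximizer. The spline parametrization that their framework also allows behaves differently.

PROPERTY 2: *Let the $m\times q$ matrix $B$ contain the grid values of $q$ nonnegative nondecreasing basis functions, and have no zero row. If $B$ has more than $q$ pairwise non-proportional rows, then $\{B\gamma:\gamma\ge0\}$ violates (S1).*

The criterion also determines how far convexity must be relaxed to recover (S1). Call a vector *convex* if it consists of the grid values of a nondecreasing convex function vanishing at zero.

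PROPERTY 3: *On any grid, the smallest shape that satisfies (S1) and contains all convex vectors is the star-shaped cone $\{0\le\Lambda_1/T_1\le\cdots\le\Lambda_m/T_m\}$.*

## 5. The Convexity Constraint

In this section $\mathcal P$ is the cone of convex vectors. We consider the initial value $\beta=0$, $\Lambda(t)=t$, which Wang, Ye and Cao (2021, Section 6.1) used for their monotone fit.

### 5.1 *A numerical example*

Take model (1) with seven subjects, each inspected once. Four have $(Z,T,N)=(2,3,0)$, and the others have $(1,4,20)$, $(2,4,8)$ and $(0,12,4)$. At the initial value,
$$\nabla_\beta\ell=0,\qquad\nabla_\Lambda\ell=(-4,\,5,\,-2/3)^\top.$$
Write $\Lambda(t)=st+u(t-3)_++v(t-4)_+$ with $s,u,v\ge0$. The derivatives in $s,u,v$ are $0,-1,-16/3$. On the face $u=v=0$, the log-likelihood is strictly concave in $(\beta,\log s)$.

The initial value is therefore a strict local maximizer, and BCA1SG stops there, reporting no covariate effect. However, the feasible point $\beta=\log2$, $\Lambda=(3/4,2,12)^\top$ has a log-likelihood larger by $8\log2-4>0$.

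### 5.2 *Continuous observation times*

The same trap occurs when the number of baseline parameters grows with $n$. Let
$$\beta^\circ=\log2,\qquad\Lambda^\circ(t)=\max(t,5t-12)/4.$$

THEOREM 3: *For every $\rho\in(0,\log2)$ there is an $\eta>0$ with the following property. Suppose that $(Z,T)$ is distributed on $[-1,3]\times[1,13]$ with a positive density, and has probability at least $1/3-\eta$ within distance $\eta$ of each of $(2,3)$, $(1,4)$ and $(0,12)$. Consider single-inspection samples with true parameter $(\beta^\circ,\Lambda^\circ)$. Then there is a $c>0$ such that, almost surely for large $n$, all iterates of every block ascent method started at $\beta=0$, $\Lambda(t)=t$ satisfy*
$$|\beta|<\rho,\qquad\ell(\beta,\Lambda)\le\ell(\beta^\circ,\Lambda^\circ)-cn.$$

Thus a covariate that doubles the event rate per unit can appear to have almost no effect, however large the sample.

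### 5.3 *Computational complexity*

With one covariate, a search over $\beta$ can avoid the trap. With many covariates, no polynomial-time method works in general unless $\mathrm P=\mathrm{NP}$.

THEOREM 4: *There is an $\epsilon>0$ such that, under the convexity constraint, it is NP-hard to compute $\sup\ell$ within additive error $\epsilon n$ when $d$ and the grid are part of the input. This holds with integer observation times, one inspection per subject, and covariates in $\{-1,0,1\}^d$.*

Under the concavity constraint, by contrast, the problem over positive baselines is a convex program in $(\beta,\log\Lambda)$.

## 6. The Role of the Design

The designs above let the observation time depend on a covariate with several values. We examine these two features in turn.

Suppose that the covariate takes the values $z_1,\ldots,z_G$. Write $\ell(\beta,\Lambda)=\sum_g\ell_g(e^{\beta^\top z_g}\Lambda)$, and let $\ell^{\rm sep}=\sum_g\sup_{\mathcal P}\ell_g$ be the log-likelihood of separate fits to the groups.

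PROPERTY 4: *Let $\mathcal P$ be a cone and let $z_1,\ldots,z_G$ be affinely independent. For every stationary $(\beta,\Lambda)$ and feasible $(\tilde\beta,\tilde\Lambda)$,*
$$\ell^{\rm sep}-\ell(\beta,\Lambda)\le\max_{g,h}e^{(\beta-\tilde\beta)^\top(z_g-z_h)}\,\{\ell^{\rm sep}-\ell(\tilde\beta,\tilde\Lambda)\}.$$

For a correctly specified single-inspection design with finite support, the last factor is $o(n)$ at the true parameter. For a cone, therefore, a two-arm comparison cannot produce the local maximizers of Theorem 2.

Removing the dependence between follow-up and covariates has different consequences in the two models.

PROPERTY 5: *In model (1), let $\mathcal P$ be a cone. If some event is observed and every subject's last inspection is at $T_m$, then every stationary point is a global maximizer.*

PROPERTY 6: *In model (2) under convexity, for every $\rho>0$ there is a correctly specified single-inspection design with $\beta^\circ=\log6$ and with $Z\in\{0,1,2\}$ independent of $T$, such that the following holds for some $c>0$. Almost surely for large $n$, there is a local maximizer with $|\beta-\log3|<\rho$ whose log-likelihood is at least $cn$ below that of the true parameter.*

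## 7. Discussion

This paper identified the linear shape constraints under which a KKT point of (1) or (2) is always an MLE. If the sign criterion holds, an algorithm that reaches a KKT point has solved the global problem. If it fails, the profile likelihood of $\beta$ should be examined, or the constraint replaced. Natural replacements are the star-shaped constraint for convexity, and splines for $\log\Lambda$ in place of splines for $\Lambda$.

The negative results use specially constructed designs, and the one in Property 6 is extremely unbalanced. They do not tell us how often spurious maxima occur in applications. Property 2 concerns a fixed basis, so the large-sample conclusion does not extend automatically to sieves with a growing number of knots. Models with an estimated frailty variance and degradation models are topics for further study.

## Supplementary Materials

### A. *Proofs of Lemmas 1 and 2*

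The function $\log(e^v-e^u)=v+\log(1-e^{u-v})$ is concave on $\{u<v\}$. This gives the concavity of (1) in $(\beta,\log\Lambda)$ and of (2) in $\Lambda$. The concavity of (1) in $\Lambda$ is immediate.

Each term of (2) equals $\log\int_u^v\exp(w-e^w)\,dw$, where each endpoint is infinite or has the form $\beta^\top Z_i+\log\Lambda_j$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so this term is concave in its finite endpoints. The same expressions give concavity in $\beta$ when some entries of $\Lambda$ vanish. This proves Lemma 1.

For Lemma 2, join successive iterates by segments. By Lemma 1, $\ell\ge\ell(\xi)$ along the resulting feasible path. The path cannot meet $\partial U$, so it stays in $U$. ∎

### B. *Proof of Theorem 1*

**(S3) implies (S1).** Let $(\beta,\Lambda)$ be stationary, and let $(\tilde\beta,\tilde\Lambda)$ be feasible with finite log-likelihood. Positive vectors are dense in $\mathcal P$, so by continuity we may assume that $\tilde\Lambda$ is positive.

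Apply the gradient inequality for the jointly concave function of Lemma 1 at $(\beta,(1-\epsilon)\Lambda+\epsilon\tilde\Lambda)$, and let $\epsilon\downarrow0$. Since $\ell$ is smooth near $(\beta,\Lambda)$ and $\nabla_\beta\ell=0$ there, we obtain
$$\ell(\tilde\beta,\tilde\Lambda)-\ell(\beta,\Lambda)\le\nabla_\Lambda\ell(\beta,\Lambda)^\top h,\qquad h_j=\Lambda_j\log(\tilde\Lambda_j/\Lambda_j),\tag{4}$$
with $h_j=0$ when $\Lambda_j=0$.

Append the coordinates $\Lambda_{m+1}=\tilde\Lambda_{m+1}=1$ and $h_{m+1}=0$. Because a positive vector is feasible, each nonzero row of $(A,-b)$ has exactly one positive entry. It therefore reads
$$x_k\ge\sum_{j\ne k}c_jx_j,\qquad c_j\ge0.\tag{5}$$
Suppose that (5) is active at $\Lambda$. If $\Lambda_k>0$, Jensen's inequality with weights $c_j\Lambda_j/\Lambda_k$ gives
$$\sum_{j\ne k}c_jh_j\le\Lambda_k\log\Big(\sum_{j\ne k}c_j\tilde\Lambda_j/\Lambda_k\Big)\le h_k.$$
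If $\Lambda_k=0$, then $h_k$ and all $c_jh_j$ vanish. Hence $\Lambda+sh\in\mathcal P$ for small $s>0$. By stationarity, the right side of (4) is nonpositive.

**(S2) implies (S3).** Relative interior points of $\mathcal P$ are positive. Positive rescaling of coordinates preserves both conditions, and we do not use monotonicity in this step. We may thus assume that $\mathbf 1$ is a relative interior point. Let $\mathbf 1+V$ be the affine hull.

For small $v\in V$, repeated use of (S2) and closedness give $(\mathbf 1+v)^s\in\mathcal P$ for $0\le s\le1$. Differentiating at $s=0$ shows that $\log(\mathbf 1+v)\in V$. Consequently, for every $v\in V$,
$$v^2=\lim_{\epsilon\to0}2\epsilon^{-2}\{\epsilon v-\log(\mathbf 1+\epsilon v)\}\in V.$$
By polarization, $V$ is closed under products.

Choose a generic $v\in V$. It separates every pair of coordinates that $V$ separates, and is nonzero wherever some element of $V$ is nonzero. Polynomials in $v$ without constant term produce the indicators of its nonzero level sets. Hence
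$$V\text{ is spanned by indicators of disjoint sets of coordinates.}\tag{6}$$
The affine hull is thus defined by equations $\Lambda_i=\Lambda_j$ and $\Lambda_i=1$. Each is a pair of inequalities allowed in (S3).

If $V=\{0\}$, we are done. Otherwise keep one coordinate from each set in (6). This gives a full-dimensional polyhedron in the nonnegative orthant that is closed under geometric means. Append a last coordinate equal to one, and write a facet inequality as $a^\top x\ge0$.

Suppose that $a_i,a_k>0$ with $i\ne k$. The facet then lies in no coordinate hyperplane, so it has a positive relative interior point $x$. Put $c_j=a_jx_j$, so that $\sum_jc_j=0$. Let $v_i=\epsilon/c_i$, $v_k=-\epsilon/c_k$, and $v_j=0$ otherwise. Then $y=x(\mathbf 1+v)$ satisfies $a^\top y=0$. For small $\epsilon>0$, dividing $y$ by its last coordinate gives another point of the facet. However,
$$a^\top(xy)^{1/2}=\sum_jc_j\sqrt{1+v_j}<\sum_jc_j(1+v_j/2)=0,$$
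because only the terms $i$ and $k$ differ, and $c_i,c_k>0$. Normalizing $y$ does not change this sign, so (S2) is violated. Every facet inequality therefore has the form required in (S3).

**(S1) implies (S2).** If (S2) fails, Theorem 2(ii) provides a data set with a stationary point that is not a global maximizer. Its proof below does not use Theorem 1. ∎

### C. *Proof of Theorem 2*

A single inspection gives a response with mass function $p_\mu$, where $\mu=e^{\beta^\top Z}\Lambda(T)$. It is Poisson with mean $\mu$ in model (1), and Bernoulli with mean $1-e^{-\mu}$ in model (2). Let
$$K(\mu^\circ,\mu)=\sum_yp_{\mu^\circ}(y)\log\{p_{\mu^\circ}(y)/p_\mu(y)\}.$$
For $\mu^\circ>0$, this function is nonnegative and strictly convex in $\log\mu$. It vanishes only at $\mu=\mu^\circ$, and tends to infinity as $\mu\to0$ or $\mu\to\infty$.

Since $\mathcal P$ is closed and its positive vectors are dense, some two positive vectors violate (S2). On the segment joining their logarithms, take a maximal open subsegment that corresponds to points outside $\mathcal P$. Its endpoints give $\Lambda^\dagger,\Lambda^\circ\in\mathcal P$ such that
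$$\Lambda^{[s]}:=(\Lambda^\dagger)^{1-s}(\Lambda^\circ)^s\notin\mathcal P\qquad(0<s<1).$$
Put $z_j=\log(\Lambda_j^\dagger/\Lambda_j^\circ)$. Assign probability $1/(m+\delta)$ to each $(z_j,T_j)$ and probability $\delta/(m+\delta)$ to $(z_1+1,T_1)$, where $\delta>0$ is chosen below. By the strong law, almost surely,
$$n^{-1}\{\ell(1,\Lambda^\circ)-\ell(\beta,\Lambda)\}\to D(\beta,\Lambda)/(m+\delta)\tag{7}$$
uniformly on compact subsets of $\mathbb R\times(0,\infty)^m$. Here $D=D_0+\delta D_1$, with
$$D_0=\sum_jK(\Lambda_j^\dagger,e^{\beta z_j}\Lambda_j),\qquad D_1=K(e\Lambda_1^\dagger,e^{\beta(z_1+1)}\Lambda_1).$$
We have $D_0=0$ exactly when $\Lambda=\Lambda^{[\beta]}$. On that curve $D_1=K(e\Lambda^\dagger_1,e^\beta\Lambda^\dagger_1)$, which is strictly decreasing for $\beta\le1$ and vanishes only at $\beta=1$. Thus $D$ vanishes only at the true parameter.

Let $\xi^\dagger=(0,\Lambda^\dagger)$ and
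$$U=\{(\beta,\Lambda)\in\mathbb R\times\mathcal P:\ |\beta|<1/2,\ \ e^{-1}<\Lambda_j/\Lambda_j^\dagger<e\text{ for all }j\}.$$
A point of $\partial U$ with $D_0=0$ must have $\beta<0$, and hence $D_1>D_1(\xi^\dagger)$. So $D_0\ge\kappa$ for some $\kappa>0$ on the compact set $\partial U\cap\{D_1\le D_1(\xi^\dagger)\}$. Choose $\delta<\kappa/D_1(\xi^\dagger)$. Then $D>\delta D_1(\xi^\dagger)=D(\xi^\dagger)$ on this set and on the rest of $\partial U$. By compactness,
$$D(\xi^\dagger)<\min_{\partial U}D,\qquad\min_{\bar U}D>0.\tag{8}$$

Choose a neighborhood $U_0\subset U$ of $\xi^\dagger$ with $\sup_{U_0}D<\min_{\partial U}D$. By (7), eventually $\inf_{U_0}\ell>\max_{\partial U}\ell$, and (3) holds throughout $U$ for some $c>0$. A maximizer of $\ell$ over $\bar U$ then lies in $U$, which proves (ii). Lemma 2 gives (iii).

With single inspections, $\ell$ is concave in $(\beta,\log\Lambda)$ on all of $\mathbb R^{m+1}$. Take any ball centered at the truth in these coordinates. By (7), eventually $\ell$ is smaller on its boundary than at its center. By concavity, the same is true outside the ball. Since the truth is feasible and $\mathcal P$ is closed, (i) follows. ∎

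### D. *Proofs of Properties 2 and 3*

The affine hull of the cone in Property 2 is the column space of $B$. If (S1) held, then (6) would make this space, after rescaling, the span of at most $q$ indicators of disjoint sets. These sets cover all coordinates because $B$ has no zero row. Rows in the same set are proportional, which contradicts the assumption.

For Property 3, the star-shaped cone satisfies (S3) and contains all convex vectors. Consider any inequality (5) that holds for all convex vectors. If $k=m+1$, testing it on large multiples of $\Lambda(t)=t$ shows that it is trivial. Otherwise it is preserved under componentwise minima. For large $M$, any star-shaped vector $\Lambda$ is the minimum, over $r=1,\ldots,m$, of the convex vectors given by
$$t\mapsto t\Lambda_r/T_r+M(t-T_r)_+.$$
Hence it also satisfies the inequality. ∎

### E. *Proof of Theorem 3*

Let $\mathcal C$ be the class of nondecreasing convex functions on $[0,13]$ that vanish at zero. Every feasible vector extends to a member of $\mathcal C$. Put $\mu^\circ(z,t)=2^z\Lambda^\circ(t)$. This equals $t$ at each of the three distinguished points.

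**Step 1: a uniform upper bound.** Define $p_0$ and $p_\infty$ as pointwise limits of $p_\mu$, and set
$$f(y;\mu^\circ,\mu)=2\log\frac{p_{\mu^\circ}(y)+p_\mu(y)}{2p_{\mu^\circ}(y)},\qquad J(\mu^\circ,\mu)=-\sum_yp_{\mu^\circ}(y)f(y;\mu^\circ,\mu).$$
We have $f\ge\log(p_\mu/p_{\mu^\circ})$ and $-2\log2\le f\le-2\log p_{\mu^\circ}$. By dominated convergence, $J$ is continuous on $(0,\infty)\times[0,\infty]$. By Jensen's inequality, it is positive unless $\mu=\mu^\circ$.

We use the preservation theorem of van der Vaart and Wellner (2000, Theorem 3). It states that a continuous function of finitely many Glivenko-Cantelli classes is a Glivenko-Cantelli class, provided that it has an integrable envelope. Here $f$ is a continuous function of the response, $\mu^\circ(Z,T)$, $\beta Z$ and $\Lambda(T)/\{1+\Lambda(T)\}$. The last quantity ranges over monotone functions into $[0,1]$, which form a Glivenko-Cantelli class. The envelope is integrable because $\mu^\circ$ is bounded away from zero and infinity. Thus, almost surely and uniformly in $|\beta|\le\rho$ and $\Lambda\in\mathcal C$,
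$$n^{-1}\{\ell(\beta,\Lambda)-\ell(\beta^\circ,\Lambda^\circ)\}\le-EJ\{\mu^\circ(Z,T),e^{\beta Z}\Lambda(T)\}+o(1).\tag{9}$$

**Step 2: a barrier at $|\beta|=\rho$.** We claim that there are $\eta_0,\kappa>0$ such that
$$\sum_{j=1}^3J\{\mu^\circ(z_j,t_j),e^{\beta z_j}\Lambda(t_j)\}\ge\kappa$$
whenever $|\beta|=\rho$, $\Lambda\in\mathcal C$, and $(z_j,t_j)$ is within $\eta_0$ of the $j$th distinguished point.

Otherwise there is a sequence with $x=e^\beta$ fixed, $(t_1,t_2,t_3)\to(3,4,12)$, and baseline values tending to $(3/x^2,4/x,12)$. The inequalities between successive slopes, starting from the origin, pass to the limit:
$$\frac1{x^2}\le\frac4x-\frac3{x^2}\le\frac{12-4/x}{8}.$$
They are equivalent to
$$x\ge1,\qquad(x-1)(x-2)\ge0.\tag{10}$$
Neither $x=e^\rho$ nor $x=e^{-\rho}$ satisfies (10), which proves the claim. For $\eta\le\min(\eta_0,1/12)$, the three neighborhoods are disjoint and each has probability at least $1/4$. The expectation in (9) is then at least $\kappa/4$ when $|\beta|=\rho$.

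**Step 3: the initial value.** At the initial value, the left side of (9) tends to $-EK\{\mu^\circ(Z,T),T\}$. The integrand is continuous on the rectangle and vanishes at the three points. At most $3\eta$ of the probability lies outside their neighborhoods. For small $\eta$, the expectation is therefore below $\kappa/8$ for all the designs considered. For large $n$, Lemma 2 applies with $U=\{|\beta|<\rho\}$.

**Step 4: the likelihood gap.** Define
$$g(t)=\min_{|\beta|\le\rho,\ a\in[0,\infty]}E\big[J\{\mu^\circ(Z,t),e^{\beta Z}a\}\mid T=t\big].$$
The minimum is attained by continuity. It is positive, because $\beta\ne\beta^\circ$ and $Z$ is nondegenerate given $T=t$. The expectation in (9) is at least $Eg(T)>0$, so we may take $c=Eg(T)/2$. ∎

### F. *Proof of Theorem 4*

Consider Boolean formulas in which each clause has three literals on distinct variables and each variable occurs in five clauses. Feige (1998, Proposition 2.1.2) showed that, for some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.

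Take such a formula with $C$ clauses, and give each clause two new binary variables. A clause is satisfied exactly when these can be chosen so that they and its three literals sum to three. We obtain equations
$$\sum_va_{cv}y_v=s_c\qquad(c=1,\ldots,C)\tag{11}$$
in at most $3C$ binary variables $y_1,y_2,\ldots$. Each equation has five nonzero coefficients, all equal to $\pm1$, and $s_c\in\{0,1,2,3\}$.

**The data.** A *cell with target* $k\in\{1,\ldots,53\}$ is a group of subjects with a common covariate and inspection time. In model (1), it is one subject with count $k$, and we put $\omega=1$. In model (2), it is $2^k$ subjects of whom exactly one is event-free, and we put $\omega=\log2$.

The log-likelihood of a cell is largest at $\mu=\omega k$. Its shortfall from this maximum, called the *loss*, is $K(\omega k,\mu)$ in model (1) and $2^kK(\omega k,\mu)$ in model (2). Let $\ell^{\rm sat}$ be the sum of the cell maxima.

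The regression vector has coordinates $\alpha_v$, $\theta_v$ and $\gamma_c$. Variable $v$ contributes five cells:

| Time minus $13(v-1)$ | 2 | 3 | 4 | 12 | 13 |
|---|---|---|---|---|---|
| $\beta^\top Z$ | $\alpha_v+\theta_v$ | $\alpha_v+\theta_v$ | $\alpha_v$ | $\alpha_v-\theta_v$ | $\alpha_v-\theta_v$ |
| Target | 8 | 12 | 16 | 48 | 53 |

Clause $c$ contributes two cells at time 2. One has linear predictor $\gamma_c$ and target $1$. The other has linear predictor $\gamma_c+\sum_va_{cv}\theta_v$ and target $2^{s_c}$. The construction takes polynomial time, and $n=O(C)$.

Put $x=e^{\theta_v}$. The cells of variable $v$ have zero loss exactly when the baseline values at their times are
$$\omega e^{-\alpha_v-\theta_v}(8,\ 12,\ 16x,\ 48x^2,\ 53x^2).\tag{12}$$
Apart from the common factor, the successive slopes are
$$4,\qquad16x-12,\qquad6x^2-2x,\qquad5x^2.$$
These are nondecreasing exactly when $x\ge1$, $(x-1)(x-2)\ge0$ and $x\le2$. Equivalently, $x\in\{1,2\}$.

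**Satisfiable formulas.** Take a solution of (11), put $\theta_v=y_v\log2$, and choose $\alpha_v$ so that the common factor in (12) is $32^v$. The slopes within block $v$ start at $4\cdot32^v$ and end at no more than $20\cdot32^v$. The slope joining block $v-1$ to block $v$ lies between
$$\tfrac12(256-212)\,32^{v-1}=22\cdot32^{v-1}\quad\text{and}\quad4\cdot32^v.$$
The slope from the origin is $4\cdot32$. Hence the whole baseline is convex and increasing. Choosing $e^{\gamma_c}\Lambda(2)=\omega$ makes all losses zero, so $\sup\ell=\ell^{\rm sat}$.

**Formulas far from satisfiable.** Let $\mu_1,\ldots,\mu_5$ be the fitted values for variable $v$ at any feasible parameter. Its baseline values are proportional to $(\mu_1,\mu_2,\mu_3x,\mu_4x^2,\mu_5x^2)$. If the total loss of these cells tends to zero, then each $\mu_j/\omega$ tends to its target. The first and last slope inequalities give $1-o(1)\le x\le2+o(1)$. The middle inequality then forces every limit point of $x$ to be 1 or 2.

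It follows that there is a constant $c_0>0$, independent of the formula, with two properties.

- If the cells of variable $v$ have total loss below $c_0$, then $|\theta_v/\log2-y_v|<1/10$ for some $y_v\in\{0,1\}$.
- If the cells of clause $c$ have total loss below $c_0$, then $|\sum_va_{cv}\theta_v/\log2-s_c|<1/2$.

The second property follows by taking the ratio of the two fitted values. Assign the remaining $y_v$ arbitrarily. If a clause and its five variables all have loss below $c_0$, the two integer sides of (11) differ by less than one. The clause is then satisfied.

Let $L=\ell^{\rm sat}-\ell$ be the total loss. At most $L/c_0$ variables and clauses have loss at least $c_0$, and each affects at most five clauses. Thus $5L/c_0\ge\epsilon_0C$. Since $n=O(C)$, we obtain $\sup\ell\le\ell^{\rm sat}-3\epsilon n$ for an absolute constant $\epsilon>0$. An approximation within $\epsilon n$ distinguishes the two cases. ∎

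### G. *Proofs of Properties 4–6*

**Property 4.** We may assume that $\ell(\tilde\beta,\tilde\Lambda)$ is finite. Put $M_g=e^{\beta^\top z_g}\Lambda$, $\tilde M_g=e^{\tilde\beta^\top z_g}\tilde\Lambda$ and $u_g=\nabla\ell_g(M_g)^\top M_g$. Stationarity in $\beta$ and in the scale of $\Lambda$ gives $\sum_gu_gz_g=0$ and $\sum_gu_g=0$. By affine independence, every $u_g$ is zero.

With $w_g=e^{(\beta-\tilde\beta)^\top z_g}$, concavity and stationarity now yield
$$\sum_gw_g\{\ell_g(\tilde M_g)-\ell_g(M_g)\}\le\sum_gw_g\nabla\ell_g(M_g)^\top\tilde M_g=\nabla_\Lambda\ell^\top\tilde\Lambda\le0.$$
Therefore
$$\sum_gw_g\{\sup\nolimits_{\mathcal P}\ell_g-\ell_g(M_g)\}\le\sum_gw_g\{\sup\nolimits_{\mathcal P}\ell_g-\ell_g(\tilde M_g)\}.$$
All terms are nonnegative. Replace the weights by their minimum on the left and their maximum on the right. ∎

**Property 5.** Let $N_i=\sum_kN_{ik}$. Since an event is observed, a finite log-likelihood requires $\Lambda_m>0$. Write $\Lambda=e^\alpha\Phi$ with $\Phi\in\mathcal P$ and $\Phi_m=1$. Then (1) becomes
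$$\sum_{i,k}N_{ik}\log\{\Phi(t_{ik})-\Phi(t_{i,k-1})\}+\sum_i\{N_i(\alpha+\beta^\top Z_i)-e^{\alpha+\beta^\top Z_i}\}.$$
This is concave in $(\alpha,\beta,\Phi)$ on a convex set, and the change of variables preserves stationarity. ∎

**Property 6.** Let $(z_1,z_2,z_3)=(2,1,0)$ and $(T_1,T_2,T_3)=(3,4,12)$. For a large constant $M$, write $\Lambda=M\Phi$ and $x_{ij}=e^{\beta z_i}\Phi_j$. In the coordinates $(\beta,\Phi)$, take the truth to be $(\log6,(3/4,2,12))$ and put $\xi^\dagger=(\log3,(3,4,12))$. Denote the corresponding arrays by $x^\circ$ and $x^\dagger$. Both have diagonal $(27,12,12)$.

With $a=(27,4,-8)$ and $r=(0,8,20)$,
$$
\big(\min(x^\circ_{ij},x^\dagger_{ij})\big)=\begin{pmatrix}27&36&108\\9/2&12&36\\3/4&2&12\end{pmatrix},\qquad
(a_i+r_j)=\begin{pmatrix}27&35&47\\4&12&24\\-8&0&12\end{pmatrix}.
$$
Give $(z_i,T_j)$ probability proportional to $e^{M(a_i+r_j)}$, so that $Z$ and $T$ are independent. The limiting log-likelihood deficit per subject is proportional to
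$$D=\sum_{i,j}e^{M(a_i+r_j)}K(Mx^\circ_{ij},Mx_{ij}).$$

In the Bernoulli model, $K(\mu^\circ,\mu)\le\mu e^{-\mu^\circ}+2e^{-\mu}$ for $\mu\ge\log2$. The first matrix strictly exceeds the second off the diagonal, and the diagonal terms of $D(\xi^\dagger)$ vanish. Hence $D(\xi^\dagger)\to0$ as $M\to\infty$.

Let $U$ be a small relative ball around $\xi^\dagger$, independent of $M$, on whose closure $\Phi$ is positive and $|\beta-\log3|<\min(\rho,\log2)$. Matching the diagonal requires $\Phi=(3/x^2,4/x,12)$ with $x=e^\beta/3$. By (10), the only point of $\bar U$ that does so is $\xi^\dagger$. Thus $\max_i|x_{ii}-x_{ii}^\circ|\ge\kappa$ on $\partial U$ for some $\kappa>0$.

The Hellinger bound $K(\mu^\circ,\mu)\ge(e^{-\mu^\circ/2}-e^{-\mu/2})^2$ now gives
$$\min_{\partial U}D\ge(1-e^{-M\kappa/2})^2\to1.$$
Moreover, $D$ vanishes only at the truth, which lies outside $\bar U$. So (8) holds for a sufficiently large fixed $M$, and the conclusion follows as in the proof of Theorem 2(ii). ∎
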